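# Locally minimax sparse Poisson regression with a count-weighted score function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized weighted score estimator of Jia, Xie and Xu is tuning free. Its error bound, however, needs $s\lesssim\sqrt{n/\log p}$ and $\log p=o(n^{1/5})$, and it is not governed by the Fisher information. We add to their score a second unbiased term, weighted by the observed counts. The new method is still convex and tuning free. On any bounded standardized design with well-conditioned Fisher information, its $\ell_2$ error is of order $\sqrt{s\log(ep/s)/N}$ once the expected total count $N$ exceeds $s$ by logarithmic factors. The intensities need not be bounded above or below, and the rate matches a local minimax lower bound. We also extend the original theorem to nearly linear sparsity, and we show that the original estimator and the likelihood lasso can both be slower than ours by a power of $n$.

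**Keywords and phrases:** Poisson regression, tuning-free, local minimax rate, Stein–Chen identity, restricted eigenvalue, sorted $\ell_1$ penalty.

## 1. Introduction

Sparse linear regression is by now well understood. Under restricted eigenvalue conditions, the lasso is optimal up to a logarithm [6] and Slope [7] attains the minimax rate [4]. The square root lasso [5] needs no knowledge of the noise level.

Count data are harder, because both the noise and the curvature of the loss depend exponentially on the parameter. For deterministic designs, the usual analyses of penalized generalized linear models [3, 11, 17] keep the linear predictor uniformly close to its true value. This restricts the sparsity to order $\sqrt{n/\log p}$, a restriction that can be avoided for sub-Gaussian random designs [15]. Data-driven weights and oracle inequalities for the Poisson lasso are given in [12]. Minimax results are available for complexity penalties [1, 19] and for Slope [2], under a priori bounds on the response variances. Lerasle and Roche [14] track the signal strength explicitly, for the unpenalized likelihood with a Gaussian design.

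We study a deterministic design $x_1,\dots,x_n\in\mathbb R^p$ with independent responses

$$y_i\sim\mathrm{Poisson}(\mu_i),\qquad \mu_i=e^{x_i^T\beta^*},$$

where $\beta^*$ has at most $s$ nonzero entries. The closest earlier work is that of Jia, Xie and Xu [13], who minimize $f(\beta)+\lambda\|\beta\|_1$ with

$$f(\beta)=\frac2n\sum_{i=1}^n\big(y_ie^{-x_i^T\beta/2}+e^{x_i^T\beta/2}\big).$$

Their main result (Theorem 3.7 there) is an $\ell_1$ error bound of order $\lambda s/\kappa^2$, where $\lambda$ is of order $\sqrt{\log p/n}$ and $\kappa^2$ is a restricted eigenvalue of $\nabla^2f(\beta^*)$. It assumes a bounded design, $\lambda s\lesssim\kappa^2$, and $\sqrt n\ll p\le e^{o(n^{1/5})}$. We improve its conclusion and relax its hypotheses.

* **The rate.** For a count-weighted version of $f$, Theorem 3.6(i) gives errors of order $s\sqrt{\log(ep)/N}$ in $\ell_1$ and, with a sorted penalty, $\sqrt{s\log(ep/s)/N}$ in $\ell_2$. Here $N=\sum_i\mu_i$. Theorem 3.7 shows that the $\ell_2$ rate is locally minimax. The gain over [13] can be as large as $n^{1/2-\epsilon}$.
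* **The sparsity.** It suffices that $N$ exceed $s$ by logarithmic factors. For the estimator of [13] itself, Theorem 3.6(ii) allows $s$ of order $n/(\log p\log n)$ when, for instance, $\kappa$ and the intensities are bounded below.
* **The penalty level.** One explicit level works for all $n$, $p$ and $\beta^*$, so the growth condition on $p$ disappears.

To our knowledge, no convex method has been shown to attain the local minimax rate for deterministic designs without bounds on the intensities. The construction of the loss is the main new ingredient. The proofs also use the entropic descent argument of Burstein, Iosevich and Krause [8] and the treatment of sorted penalties in [4].

Section 2 constructs the estimator, and Section 3 states the bounds. Section 4 gives two examples in which the existing convex methods are provably slower. Section 5 concludes, and Appendix A contains the proofs.

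### Notations and definitions

Let $X$ be the matrix with rows $x_i^T$, and put $\bar\mu=N/n$ and $\bar y=n^{-1}\sum_iy_i$. We fix a set $T$ of size $s$ containing the support of $\beta^*$, with $1\le s\le\min(n,p)$. The absolute entries of a vector $v$, in decreasing order, are $|v|_{(1)}\ge|v|_{(2)}\ge\cdots$. We write $t_\pm=\max(\pm t,0)$ and $\phi(t)=e^t-1-t$. For a differentiable convex function $F$, let

$$D_F(\delta)=F(\beta^*+\delta)-F(\beta^*)-\langle\nabla F(\beta^*),\delta\rangle .$$

As in [13], the columns are standardized: $\sum_ix_{ij}=0$ and $\sum_ix_{ij}^2=n$. By Jensen's inequality, this gives $\bar\mu\ge1$.

## 2. Penalized count-weighted score function method

### 2.1. The weighted score function revisited

The gradient of $f$ at the truth is

$$\nabla f(\beta^*)=-\frac1n\sum_ix_i\epsilon_i,\qquad\epsilon_i=\frac{y_i-\mu_i}{\sqrt{\mu_i}}.$$

Each $\epsilon_i$ has variance one, which makes the method tuning free. The price is that observation $i$ enters the expected Hessian with weight $\sqrt{\mu_i}$, whereas it enters the Fisher information with weight $\mu_i$.

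The function $f$ has a second useful property, which is not exploited in [13]. Consider any function

$$F(\beta)=\frac2n\sum_i\big(a_ie^{-x_i^T\beta/2}+b_ie^{x_i^T\beta/2}\big),\qquad a_i,b_i\ge0,\tag{2.1}$$

and put $u=X\delta$. Since $\phi(t)\ge t_+^2/2$ for all real $t$,

$$D_F(\delta)=\frac2n\sum_i\Big[\frac{a_i}{\sqrt{\mu_i}}\phi\Big(-\frac{u_i}2\Big)+b_i\sqrt{\mu_i}\,\phi\Big(\frac{u_i}2\Big)\Big]\ge\frac1{4n}\sum_i\Big[\frac{a_i}{\sqrt{\mu_i}}(u_i)_-^2+b_i\sqrt{\mu_i}\,(u_i)_+^2\Big].\tag{2.2}$$

This quadratic bound holds for every $\delta$, however large. For the negative log-likelihood, the corresponding term $\mu_i\phi(u_i)$ grows only linearly as $u_i\to-\infty$.

### 2.2. Count-weighted score function for sparse Poisson regression

We look for a function of the form (2.1) whose gradient is centered at $\beta^*$ and whose weights in (2.2) are of order $\mu_i$. The gradient is centered if $\mathbb Ea_i=\mu_i\mathbb Eb_i$. The Stein–Chen identity [9],

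$$\mathbb E[y_ih(y_i-1)]=\mu_i\,\mathbb Eh(y_i),$$

provides such a pair for every $h$. (See [16] for other moment estimators built on Stein identities.) Taking $h(y)=\sqrt{y_+}$, we define

$$g(\beta)=\frac2n\sum_i\Big(y_i\sqrt{(y_i-1)_+}\;e^{-x_i^T\beta/2}+\sqrt{y_i}\;e^{x_i^T\beta/2}\Big),\qquad\tilde f=f+\frac{g}{\sqrt{1+\bar y}}.$$

The term $g$ supplies the missing curvature at large intensities. Dividing it by $\sqrt{1+\bar y}$ keeps its noise at the level of the noise of $f$.

The penalty is the norm $\|\beta\|_\omega=\sum_j\omega_j|\beta|_{(j)}$, with one of two choices of weights:

$$\text{flat: }\ \omega_j=1,\qquad\qquad\text{sorted: }\ \omega_j^2=\frac{\log(ep/\min(j,n))}{\log(ep)}.$$

For $\lambda>0$, let

$$\hat\beta\in\arg\min_\beta\{f(\beta)+\lambda\|\beta\|_\omega\},\qquad\tilde\beta\in\arg\min_\beta\{\tilde f(\beta)+\lambda\|\beta\|_\omega\}.$$

Both objectives are convex and coercive, and our results apply to every minimizer. With flat weights, $\hat\beta$ is the estimator of [13].

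## 3. Bounds on the estimation error

Fix $c>1$ and $\alpha\in(0,1)$, and let $L=(c+1)/(c-1)$. Given $\delta$, let $S=T$ for flat weights. For sorted weights, let $S$ index the $s$ largest absolute entries of $\delta$. Define

$$\Delta=\{\delta\ne0:\|\delta\|_\omega\le(1+L)\|\delta_S\|_\omega\},\qquad\operatorname{re}(M)=\inf_{\delta\in\Delta}\frac{\langle\delta,M\delta\rangle}{\|\delta_S\|_2^2}.$$

For flat weights $\Delta$ is the cone of [13], and for sorted weights it is a cone of the type used in [4]. Put

$$s_\omega=\sum_{j\le s}\omega_j^2,\qquad s_*=s_\omega/\omega_p^2.$$

Both equal $s$ for flat weights. For sorted weights, $s!\ge(s/e)^s$ gives

$$s_\omega\le\frac{s\log(e^2p/s)}{\log(ep)}\le\frac{2s\log(ep/s)}{\log(ep)},\qquad s\le s_*\le s\log(e^2n/s).\tag{3.1}$$

Moreover, $s_*\le(1+1/\epsilon)s$ if $p\ge n^{1+\epsilon}$.

Two matrices appear in the bounds:

$$J=\frac1N\sum_i\mu_ix_ix_i^T,\qquad\Sigma=\frac1n\sum_i\sqrt{\mu_i}\,x_ix_i^T.$$

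The first is the Fisher information per expected count.

**Condition (I).** $|x_{ij}|\le R$ for all $i,j$.

**Condition (II).** $\gamma:=\operatorname{re}(J)>0$, or equivalently $\kappa^2:=\operatorname{re}(\Sigma)>0$.

**Remark 3.1.** In [13] the restricted eigenvalue condition is placed on the random matrix $\nabla^2f(\beta^*)$. This matrix has mean $\Sigma$ and dominates $\Sigma/2$. Thus, if their condition holds with constant $\kappa_1^2$ with probability at least $1/2$, then $\kappa^2\ge\kappa_1^2/2$. Conversely, ours implies theirs with constant $\kappa^2/2$.

We begin with a deterministic statement. Let $H_F=\|\nabla F(\beta^*)\|_{\omega,*}$, where $\|\cdot\|_{\omega,*}$ is the dual norm.

**Theorem 3.2.** *Let $F\in\{f,\tilde f\}$, and let $M$ be a matrix with $r=\operatorname{re}(M)>0$ such that $D_F(\delta)\ge\langle\delta,M\delta\rangle$ on $\Delta$. If $\lambda\ge cH_F$, then every minimizer $\beta^*+\delta$ of $F+\lambda\|\cdot\|_\omega$ satisfies*

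$$\|\delta\|_\omega\le\frac{2(1+L)\lambda s_\omega}{r},\qquad\langle\delta,M\delta\rangle\le\frac{4\lambda^2s_\omega}{r},\qquad|F(\beta^*+\delta)-F(\beta^*)|\le\lambda\|\delta\|_\omega.$$

*For sorted weights, also $\|\delta\|_2\le2(3+2L)\lambda\sqrt{s_\omega}/r$.*

**Remark 3.3.** By the inequality of arithmetic and geometric means, $\nabla^2f(\beta)\succeq n^{-1}\sum_i\sqrt{y_i}\,x_ix_i^T$ for every $\beta$. So the observable matrix $M=(2n)^{-1}\sum_i\sqrt{y_i}\,x_ix_i^T$ always satisfies the curvature hypothesis. In terms of this matrix, the error bounds need neither Condition (I) nor any restriction on $\lambda s$.

It remains to choose $\lambda$ and to find a deterministic $M$. Define

$$\lambda_0=\frac R{\sqrt n}\Big(4\sqrt{\log(ep)}+\frac1{\omega_p\sqrt\alpha}\Big).$$

This level depends on neither $\beta^*$ nor $s$.

**Lemma 3.4.** *Assume Condition (I).*

*(i) For all $n$, $p$ and $\beta^*$,*

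$$\mathbb P(H_f\le\lambda_0)\ge1-\alpha,\qquad\mathbb P(H_{\tilde f}\le3\lambda_0)\ge1-2\alpha-e^{-n/4}.$$

*(ii) Take flat weights and the asymptotic level $\lambda=c_1n^{-1/2}\Phi^{-1}(1-\frac\alpha{2p})$ of [13], where $\Phi$ is the standard normal distribution function and $c_1>c$. If $p\to\infty$ and $R^2\log p=o(n\min_i\mu_i)$, then eventually $\mathbb P(\lambda\ge cH_f)\ge1-\alpha$.*

For the curvature, let $C_0=7000$ and

$$\Lambda=\log(2p)\log(6n)+\log(2/\alpha),\qquad\Gamma=C_0(1+L)^2R^2s_*\Lambda,\qquad\tau=\inf_{\delta\in\Delta}\frac{n\langle\delta,\Sigma\delta\rangle}{\|X\delta\|_2^2}.$$

Note that $\tau\ge\min_i\sqrt{\mu_i}$.

**Lemma 3.5.** *Assume Conditions (I) and (II).*

*(i) If $N\gamma\ge\Gamma$, then with probability at least $1-\alpha-e^{-n}$,*

$$D_{\tilde f}(\delta)\ge\sqrt{\bar\mu}\,\langle\delta,J\delta\rangle/C_0\quad\text{for all }\delta\in\Delta.$$

*(ii) If $n\tau\kappa^2\ge\Gamma$, then with probability at least $1-\alpha$,*

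$$D_{\tilde f}(\delta)\ge D_f(\delta)\ge\langle\delta,\Sigma\delta\rangle/300\quad\text{for all }\delta\in\Delta.$$

These lemmas and Theorem 3.2 yield the main result.

**Theorem 3.6 (Finite-sample).** *Assume Conditions (I) and (II). Below, $C$ depends only on $c$ and $\alpha$.*

*(i) Let $\lambda=3c\lambda_0$ and suppose that $N\gamma\ge\Gamma$. With probability at least $1-3\alpha-2e^{-n/4}$, the estimator with flat weights satisfies*

$$\|\tilde\beta-\beta^*\|_1\le\frac{CR}\gamma\,s\sqrt{\frac{\log(ep)}N},\qquad\sum_i\mu_i\big(x_i^T(\tilde\beta-\beta^*)\big)^2\le\frac{CR^2}\gamma\,s\log(ep).\tag{3.2}$$

*With the same probability, the estimator with sorted weights satisfies*

$$\|\tilde\beta-\beta^*\|_2\le\frac{CR}\gamma\sqrt{\frac{s\log(ep/s)}N},\qquad\sum_i\mu_i\big(x_i^T(\tilde\beta-\beta^*)\big)^2\le\frac{CR^2}\gamma\,s\log(ep/s).\tag{3.3}$$

*(ii) Take flat weights and suppose that $n\tau\kappa^2\ge\Gamma$. Let $\lambda>0$ satisfy $\mathbb P(\lambda\ge cH_f)\ge1-\alpha$. This covers $c\lambda_0$, the exact level of [13], and the level in Lemma 3.4(ii). With probability at least $1-2\alpha$,*

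$$\|\hat\beta-\beta^*\|_1\le\frac{600(1+L)}{\kappa^2}\lambda s,\qquad|f(\hat\beta)-f(\beta^*)|\le\frac{600(1+L)}{\kappa^2}\lambda^2s.\tag{3.4}$$

*The same inequalities hold for $\tilde\beta$ and $\tilde f$, with the level and the probability of part (i).*

The next theorem gives a lower bound around any sparse parameter, whatever its intensities.

**Theorem 3.7 (Local lower bound).** *Assume Condition (I), $s\ge2$ and $p\ge128s$. Let $\beta^0$ have at most $s/2$ nonzero entries, and suppose that $N_0=\sum_ie^{x_i^T\beta^0}\ge s\log(ep/s)\log(6n)$. Let $\mathcal B$ be the set of $s$-sparse $\beta$ with $\|X(\beta-\beta^0)\|_\infty\le1$. Then for $q\in\{1,2\}$ and every estimator $\check\beta$,*

$$\sup_{\beta\in\mathcal B}\ \mathbb P_\beta\bigg(\|\check\beta-\beta\|_q\ge\frac{s^{1/q}}{60R}\sqrt{\frac{\log(ep/s)}{N_0}}\bigg)\ge\frac12.$$

**Remark 3.8.** Take sorted weights, let $\gamma_0$ be the value of $\gamma$ at $\beta^0$, and suppose that $N_0\gamma_0\ge e\Gamma$. Since $\gamma_0\le R^2$, this implies the assumption on $N_0$ in Theorem 3.7. On $\mathcal B$ each intensity changes by a factor of at most $e$, so (3.3) holds uniformly over $\mathcal B$. The upper and lower bounds differ by a factor $CR^2/\gamma_0$. Hence $\tilde\beta$ is locally minimax in $\ell_2$ whenever $R$ and $1/\gamma_0$ are bounded. Likewise, the $\ell_1$ bound in (3.2) is optimal if $s\le p^{1-\epsilon}$ and the restricted eigenvalue is bounded below for all supports of size $s$.

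**Remark 3.9.** Testing with a coordinate vector gives $\kappa^2\le R^2n^{-1}\sum_i\sqrt{\mu_i}$. For bounded $R$ and $1/\gamma$, the $\ell_1$ bound of [13] therefore exceeds that of (3.2) by at least a constant times

$$\frac{(n^{-1}\sum_i\mu_i)^{1/2}}{n^{-1}\sum_i\sqrt{\mu_i}}\in[1,\sqrt n].$$

Section 4.1 shows that this loss comes from the estimator and not from its analysis.

**Remark 3.10.** If $R$, $1/\tau$ and $1/\kappa$ are bounded, part (ii) requires $s\log p\log n\lesssim n$, in place of $s^2\log p\lesssim n$ in [13]. In general $\tau\ge\kappa^2/((1+L)^2s)$, because $\|X\delta\|_2^2\le n\|\delta\|_1^2$. So for bounded $R$, even the worst value of $\tau$ gives back their sample size up to a factor $\log n$. The Cauchy–Schwarz inequality gives $N\gamma\ge n\tau\kappa^2$, so the hypothesis of part (i) is weaker than that of part (ii).

Centering of the columns is used only through $\bar\mu\ge1$. Without it, part (i) holds whenever $\bar\mu\ge1$, and part (ii) is unchanged.

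## 4. Examples

Both examples use flat weights and standardized designs with entries $\pm1$.

### 4.1. Heterogeneous intensities

Fix $b\ge1$, and let $m\le4^d$ be a power of two. Index the $n=2^dm$ rows by pairs $(v,l)\in\{-1,1\}^d\times\{1,\dots,m\}$. The row $(v,l)$ consists of $v$, followed by row $l$ of the Sylvester–Hadamard matrix of order $m$ with its constant column removed. Let $\beta^*_j=b$ for $j\le d$ and $\beta^*_j=0$ otherwise.

**Proposition 4.1.** *As $d\to\infty$, with probability tending to one,*

$$\|\hat\beta-\beta^*\|_1\ge d^{-2}\big(1+\tanh^2(b/2)\big)^{d/2}N^{-1/2}\quad\text{simultaneously for all }\lambda>0.$$

*For $\lambda=3c\lambda_0$, we have $\|\tilde\beta-\beta^*\|_1=O(d^{3/2}N^{-1/2})$ with probability at least $1-3\alpha-o(1)$.*

For $m=1$ and $b$ large, the ratio of the errors exceeds $n^{1/2-\epsilon}$, even if $\hat\beta$ is tuned by an oracle. For $m=4^d$, all the hypotheses of [13] hold, and for $b$ large the ratio exceeds $n^{1/6-\epsilon}$.

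### 4.2. Sparsity beyond $\sqrt n$

Returning to the likelihood does not solve the problem. Let $\bar\beta$ minimize

$$\frac1n\sum_i\big(e^{x_i^T\beta}-y_ix_i^T\beta\big)+\bar\lambda\|\beta\|_1.$$

Take $n=2^d$ and $p=n-1$. Index the rows by $v\in\mathbb F_2^d$ and the columns by the nonzero $a\in\mathbb F_2^d$, and set $x_{va}=(-1)^{\langle v,a\rangle}$.

**Proposition 4.2.** *Let $s+1$ be a power of two, with $\sqrt n\ll s\ll n/\log^2n$. For large $n$ there is an $s$-sparse $\beta^*$ with all $\mu_i\in[e^{-4},e^4]$ such that, with probability tending to one,*

$$\|\bar\beta-\beta^*\|_1\ge0.1\sqrt{s/\log n}\quad\text{simultaneously for all }\bar\lambda\ge n^{-1/2}.$$

*The estimators $\hat\beta$ and $\tilde\beta$, at levels $c\lambda_0$ and $3c\lambda_0$, each have $\ell_1$ error $O(s\sqrt{\log n/n})$ with probability at least $1-3\alpha-o(1)$.*

The ratio of the errors is at least of order $\sqrt{n/s}/\log n$. On this design the data-driven weights of [12] are all equal, and they correspond to a level $\bar\lambda\ge n^{-1/2}$ with probability tending to one. So the proposition applies to that estimator too.

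## 5. Conclusion

Weighting the score by the observed counts gives a convex, tuning-free method whose error is governed by the Fisher information. It attains the local minimax rate for nearly linear sparsity, with no bounds on the individual intensities. Our numerical constants are large and have not been optimized, and we do not claim that the dependence on $R$ and $\gamma$ is sharp. We also do not know whether the factor $\log n$ in $\Gamma$ can be removed.

## Appendix A: Proofs

**Proof of Theorem 3.2.** We may assume $\delta\ne0$. We first check that

$$\|\beta^*\|_\omega-\|\beta^*+\delta\|_\omega\le2\|\delta_S\|_\omega-\|\delta\|_\omega.\tag{A.1}$$

For flat weights this is the triangle inequality on $T$. For sorted weights we follow [4]. The norm $\|v\|_\omega$ is the maximum of $\sum_j\omega_j|v_{\pi(j)}|$ over permutations $\pi$. List $T$ first, in decreasing order of $|\beta_j^*|$, and then $T^c$, in decreasing order of $|\delta_j|$. This permutation gives

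$$\|\beta^*+\delta\|_\omega\ge\|\beta^*\|_\omega-\sum_{j\le s}\omega_j|\delta|_{(j)}+\sum_{j>s}\omega_j|\delta|_{(j)},$$

which is (A.1).

Minimality and $\lambda\ge cH_F$ imply

$$D_F(\delta)-\frac\lambda c\|\delta\|_\omega\le F(\beta^*+\delta)-F(\beta^*)\le\lambda\big(2\|\delta_S\|_\omega-\|\delta\|_\omega\big).$$

This proves the third bound, and it also gives

$$D_F(\delta)+\lambda(1-1/c)\|\delta\|_\omega\le2\lambda\|\delta_S\|_\omega\le2\lambda\sqrt{s_\omega}\,\|\delta_S\|_2.$$

Since $D_F\ge0$ and $2/(1-1/c)=1+L$, we have $\delta\in\Delta$. Hence

$$r\|\delta_S\|_2^2\le\langle\delta,M\delta\rangle\le2\lambda\sqrt{s_\omega}\,\|\delta_S\|_2,$$

so $\|\delta_S\|_2\le2\lambda\sqrt{s_\omega}/r$. Together with $\|\delta\|_\omega\le(1+L)\sqrt{s_\omega}\|\delta_S\|_2$, this gives the first two bounds.

For sorted weights and $j>s$, we have $\log(ep/s)\le\log(ep/j)(1+\log(j/s))$. By (3.1), $\omega_j^{-2}\le(2s/s_\omega)(1+\log(j/s))$. Since $|\delta|_{(j)}\le\|\delta\|_\omega/(j\omega_j)$,

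$$\|\delta_{S^c}\|_2^2\le\frac{2s\|\delta\|_\omega^2}{s_\omega}\int_s^\infty\frac{1+\log(t/s)}{t^2}\,dt=\frac{4\|\delta\|_\omega^2}{s_\omega}.$$

Thus $\|\delta\|_2\le(3+2L)\|\delta_S\|_2$. □

**Proof of Lemma 3.4.** (i) We use a version of Nemirovski's inequality [10] for the sorted norm. Let $\zeta_i$ be independent and centered with $\sum_i\mathbb E\zeta_i^2\le n\sigma^2$, and let $G=\|n^{-1}\sum_i\zeta_ix_i\|_{\omega,*}$. We claim that

$$\mathbb P(G>\sigma\lambda_0)\le\alpha.\tag{A.2}$$

Let $\zeta'$ be an independent copy of $\zeta$, let $r_i$ be independent uniform signs, and put $\xi=n^{-1}\sum_ir_i(\zeta_i-\zeta_i')x_i$. By symmetrization, $\mathbb EG\le\mathbb E\|\xi\|_{\omega,*}$.

Given $\zeta,\zeta'$, each $\xi_j$ is sub-Gaussian with variance proxy $V=R^2n^{-2}\sum_i(\zeta_i-\zeta_i')^2$. If $V=0$, then $\xi=0$. Otherwise, $Q=p^{-1}\sum_je^{\xi_j^2/(4V)}\ge1$ has conditional mean at most $\sqrt2$, and

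$$|\xi|_{(j)}^2\le4V\log(pQ/j)\le4VQ\log(ep/j)\le4VQ\,\omega_j^2\log(ep).$$

Now $\|\xi\|_{\omega,*}\le\max_j|\xi|_{(j)}/\omega_j$ and $\mathbb EV\le2R^2\sigma^2/n$. Therefore $\mathbb EG\le4R\sigma\sqrt{\log(ep)/n}$.

Since $\|x_i\|_{\omega,*}\le R/\omega_p$, the Efron–Stein inequality gives $\operatorname{Var}G\le R^2\sigma^2/(n\omega_p^2)$. Chebyshev's inequality now proves (A.2).

Taking $\zeta_i=\epsilon_i$ and $\sigma=1$ gives the bound on $H_f$. Next, $\nabla g(\beta^*)=n^{-1}\sum_i\zeta_ix_i$ with

$$\zeta_i=\sqrt{\mu_iy_i}-y_i\sqrt{(y_i-1)_+/\mu_i}.$$

These variables are centered by the Stein–Chen identity. Dropping the index,

$$\mathbb E\zeta^2=\mu^2-2\,\mathbb E\big[y\sqrt{y(y-1)}\big]+\frac{\mathbb E[y^2(y-1)]}\mu\le\mu^2-2\mu^2+(\mu^2+2\mu)=2\mu,$$

where we used $y\sqrt{y(y-1)}\ge y(y-1)$. By (A.2), $H_g\le\sqrt{2\bar\mu}\,\lambda_0$ with probability at least $1-\alpha$.

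The event $1+\bar y<\bar\mu/2$ is empty if $\bar\mu\le2$. Otherwise, by the Poisson lower tail bound, its probability is at most $e^{-N/8}\le e^{-n/4}$. Outside the three exceptional events,

$$H_{\tilde f}\le H_f+H_g/\sqrt{1+\bar y}\le3\lambda_0.$$

(ii) Put $z=\log(2p/\alpha)$, $t=\sqrt{2z/n}$ and $B=\exp(tR/\min_i\sqrt{\mu_i})$, so that $B\to1$. Since $\phi(w)\le w^2e^{|w|}/2$,

$$\log\mathbb E\exp\Big(\pm t\sum_ix_{ij}\epsilon_i\Big)=\sum_i\mu_i\,\phi\big(\pm tx_{ij}/\sqrt{\mu_i}\big)\le Bz.$$

By Markov's inequality and a union bound, $H_f\le\frac{1+B}2\sqrt{2z/n}$ with probability at least $1-\alpha$. The claim follows from $\Phi^{-1}(1-\frac\alpha{2p})\sim\sqrt{2z}$. □

Lemma 3.5 rests on a uniform lower bound for randomly weighted sums of squares. Its proof adapts the argument that Burstein, Iosevich and Krause [8] gave for subsampled Fourier matrices, in which one relative entropy potential pays for the corrections at all amplitude levels. We need a one-sided version with general weights.

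**Lemma A.1.** *Assume Condition (I). Let $Z_i\ge0$ be independent, and let $m_i\ge0$ satisfy $\mathbb Ee^{-Z_i}\le e^{-m_i}$. With probability at least $1-\alpha/2$, for all $\delta\in\mathbb R^p$,*

$$\sum_im_i(x_i^T\delta)_+^2\le36\sum_iZ_i(x_i^T\delta)_+^2+90R^2\Lambda\|\delta\|_1^2.$$

*Replacing $\delta$ by $-\delta$ gives the same inequality for negative parts.*

**Proof.** Let $a_1,\dots,a_{2p}\in[-1,1]^n$ be the columns of $X/R$ and $-X/R$. For a probability vector $q$, put $v(q)=\sum_jq_ja_j$.

*Step 1: a deterministic family of sets.* Consider words in the $2n+1$ letters $(i,1)$, $(i,-1)$ and $\#$, where $1\le i\le n$. We read a word from left to right, starting at stage $k=1$ with $q$ uniform.

* The letter $(i,\sigma)$ multiplies each $q_j$ by $\exp(\sigma2^{-k}a_{ji})$ and renormalizes.
* The letter $\#$ ends the current stage and begins the next.

To a word that ends with its $k$-th $\#$, attach the set $A=\{i:v_i(q)>2\cdot2^{-k}\}$, where $q$ is the final vector.

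For a fixed set $A$, Markov's inequality gives $\mathbb P(\sum_{i\in A}(m_i-Z_i)>t)\le e^{-t}$. Also $\sum_{l\ge1}((2n+1)/(6n))^l\le1$. So with probability at least $1-\alpha/2$, every such word satisfies

$$\sum_{i\in A}m_i\le\sum_{i\in A}Z_i+l\log(6n)+\log(2/\alpha),\tag{A.3}$$

where $l$ is its length. We work on this event.

*Step 2: short words for a given $\delta$.* By homogeneity, assume $R\|\delta\|_1=1$. Then $u=X\delta$ equals $v(\pi)$ for some probability vector $\pi$.

At stage $k$, as long as some $i$ has $|u_i-v_i(q)|>2^{-k}$, write the letter $(i,\sigma)$, where $\sigma$ is the sign of $u_i-v_i(q)$. When no such $i$ remains, write $\#$. By Hoeffding's lemma, each update lowers $\mathrm{KL}(\pi\|q)$ by

$$\sigma2^{-k}u_i-\log\sum_jq_je^{\sigma2^{-k}a_{ji}}\ge2^{-k}|u_i-v_i(q)|-\tfrac12 4^{-k}\ge\tfrac124^{-k}.$$

The divergence is nonnegative and is initially at most $\log(2p)$. Hence every stage ends, and the numbers $t_k$ of updates satisfy $\sum_k4^{-k}t_k\le2\log(2p)$.

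The word written up to the end of stage $k$ has length $l_k=\sum_{j\le k}(t_j+1)$. Therefore

$$\sum_{k\ge1}4^{-k}l_k=\frac43\sum_{j\ge1}4^{-j}(t_j+1)\le\frac43\Big(2\log(2p)+\frac13\Big).$$

The set $A_k$ attached to this word satisfies

$$\{i:u_i>3\cdot2^{-k}\}\subseteq A_k\subseteq\{i:u_i>2^{-k}\}.$$

*Step 3: summation.* Since $|u_i|\le1$, these inclusions give

$$\frac{(u_i)_+^2}{27}\le\sum_{k\ge1}4^{-k}\mathbf 1\{i\in A_k\}\le\frac43(u_i)_+^2.$$

Multiply (A.3) for $A_k$ by $27\cdot4^{-k}$ and sum over $k$. We get

$$\sum_im_i(u_i)_+^2\le36\sum_iZ_i(u_i)_+^2+\big(72\log(2p)+12\big)\log(6n)+9\log(2/\alpha).$$

The last two terms add up to at most $90\Lambda$. □

**Proof of Lemma 3.5.** Let $\delta\in\Delta$ and $u=X\delta$. We have $\|\delta\|_1\le\|\delta\|_\omega/\omega_p\le(1+L)\sqrt{s_*}\,\|\delta_S\|_2$, so

$$R^2\Lambda\|\delta\|_1^2\le\Gamma\|\delta_S\|_2^2/C_0.\tag{A.4}$$

(i) Put $\rho=\sqrt{1+\bar\mu}$. By Markov's inequality,

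$$\mathbb P(1+\bar y>2\rho^2)=\mathbb P\Big(\sum_iy_i>n+2N\Big)\le e^{(e-1)N-n-2N}\le e^{-n}.$$

Outside this event, $\rho D_{\tilde f}\ge D_f+D_g/\sqrt2$. Then (2.2) gives

$$4n\rho\,D_{\tilde f}(\delta)\ge\sum_i\big[Z_i(u_i)_-^2+Z_i'(u_i)_+^2\big],$$

where

$$Z_i=\frac{y_i}{\sqrt{\mu_i}}\Big(1+\sqrt{(y_i-1)_+/2}\Big),\qquad Z_i'=\sqrt{\mu_i}\Big(1+\sqrt{y_i/2}\Big).$$

We claim that $\mathbb Ee^{-Z_i}$ and $\mathbb Ee^{-Z_i'}$ are both at most $e^{-\mu_i/16}$.

* If $\mu_i\le16$, then $Z_i'\ge\mu_i/4$ and $Z_i\ge y_i/4$. Moreover, $\mathbb Ee^{-y_i/4}=\exp(-\mu_i(1-e^{-1/4}))\le e^{-\mu_i/16}$.
* If $\mu_i>16$, then $y_i\ge\mu_i/2$ except with probability at most $e^{-\mu_i/8}$. When $y_i\ge\mu_i/2$, we have $y_i-1\ge7\mu_i/16$, and both $Z_i$ and $Z_i'$ are at least $\mu_i/8$. So both expectations are at most $2e^{-\mu_i/8}\le e^{-\mu_i/16}$.

Apply Lemma A.1 with $m_i=\mu_i/16$, once to $(Z_i)$ with negative parts and once to $(Z_i')$ with positive parts. With total probability at least $1-\alpha-e^{-n}$,

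$$\sum_i\mu_iu_i^2\le2304\,n\rho\,D_{\tilde f}(\delta)+2880R^2\Lambda\|\delta\|_1^2.$$

The left side is at least $N\gamma\|\delta_S\|_2^2\ge\Gamma\|\delta_S\|_2^2$. By (A.4), the last term is therefore at most half of the left side. Hence

$$\bar\mu\langle\delta,J\delta\rangle\le4608\,\rho\,D_{\tilde f}(\delta).$$

Since $\bar\mu\ge1$, we have $\rho\le\sqrt{2\bar\mu}$. The claim follows because $4608\sqrt2<C_0$.

(ii) The inequality $D_{\tilde f}\ge D_f$ holds because $g$ is convex. Apply Lemma A.1, with negative parts, to $Z_i=\tau y_i/\sqrt{\mu_i}$ and

$$m_i=\mu_i\big(1-e^{-\tau/\sqrt{\mu_i}}\big)\ge\tau\sqrt{\mu_i}-\tau^2/2.$$

Divide by $\tau$, add $\sum_i\sqrt{\mu_i}(u_i)_+^2$ to both sides, and use (2.2). This yields

$$n\langle\delta,\Sigma\delta\rangle-\frac\tau2\|u\|_2^2\le144\,nD_f(\delta)+\frac{90R^2\Lambda}\tau\|\delta\|_1^2.$$

By the definition of $\tau$, the left side is at least $\frac n2\langle\delta,\Sigma\delta\rangle$. By (A.4) and $\Gamma\le n\tau\kappa^2$, the last term is at most $0.02\,n\langle\delta,\Sigma\delta\rangle$. Thus $\langle\delta,\Sigma\delta\rangle\le300D_f(\delta)$. □

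**Proof of Theorem 3.6.** (i) On the events of Lemmas 3.4(i) and 3.5(i), Theorem 3.2 applies to $\tilde f$ with $M=\sqrt{\bar\mu}J/C_0$ and $r=\sqrt{\bar\mu}\gamma/C_0$. In particular, with $\delta=\tilde\beta-\beta^*$,

$$\sum_i\mu_i(x_i^T\delta)^2=C_0n\sqrt{\bar\mu}\,\langle\delta,M\delta\rangle\le4C_0^2\,n\lambda^2s_\omega/\gamma.$$

Since $\omega_p^2\ge1/\log(ep)$, we have $\lambda\le3c(4+\alpha^{-1/2})R\sqrt{\log(ep)/n}$. Inserting this, $n\bar\mu=N$ and (3.1) into the bounds of Theorem 3.2 gives (3.2) and (3.3).

(ii) On the event of Lemma 3.5(ii), apply Theorem 3.2 with $M=\Sigma/300$, to $f$ or to $\tilde f$. □

**Proof of Theorem 3.7.** We use Fano's inequality with a randomly signed packing, a device also used in [4, 18]. Write $\mu_i^0=e^{x_i^T\beta^0}$. Let $k=\lfloor s/2\rfloor$ and $h=\lfloor p/k\rfloor\ge256$.

Take $k$ disjoint blocks of $h$ coordinates, and consider the supports that contain one coordinate from each block. At most $2^kh^{k/2}$ of them differ from a given one in at most $k/2$ blocks. A greedy choice therefore gives

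$$K\ge(\sqrt h/2)^k\ge h^{3k/8}\ge8$$

supports, any two of which differ in more than $k/2$ blocks.

Put $a^2=\log h/(48R^2N_0)$. On each chosen support, let $\delta$ have independent uniform entries $\pm a$, and let $u=X\delta$. By Markov's inequality, with probability at least $2/3$,

$$\sum_i\mu_i^0u_i^2\le3N_0R^2ka^2=\frac{k\log h}{16}\le\frac{\log K}6.$$

Also $k\log h\le s\log(ep/s)$, so $R^2ka^2\le1/(48\log(6n))$. Hoeffding's inequality then gives $\mathbb P(\|u\|_\infty>1)\le2n(6n)^{-24}<1/3$. Fix, on each support, signs for which the last display holds and $\|u\|_\infty\le1$.

The resulting $K$ points $\beta^0+\delta$ lie in $\mathcal B$ and are separated by at least $ak^{1/q}$ in $\ell_q$. Since $te^t-e^t+1\le t^2$ for $|t|\le1$,

$$\mathrm{KL}(\mathbb P_{\beta^0+\delta}\,\|\,\mathbb P_{\beta^0})=\sum_i\mu_i^0\big(u_ie^{u_i}-e^{u_i}+1\big)\le\frac{\log K}6.$$

By Fano's inequality, at one of these points the error of $\check\beta$ is at least $ak^{1/q}/2$ with probability at least $1-\frac16-\frac{\log2}{\log K}\ge\frac12$. It remains to use $k\ge s/3$ and $\log h\ge\frac12\log(ep/s)$. □

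**Proof of Proposition 4.1.** Here $N=n\cosh^db$. Under the probability weights $\mu_i/N$, the coordinates $v_j$ are independent with mean $\tanh b$, and $l$ is uniform and independent of them. So $J\succeq(\cosh b)^{-2}I$. Since $\Gamma=O(d^3)$ and $\log p=O(d)$, Theorem 3.6(i) gives the bound for $\tilde\beta$.

For the lower bound, consider

$$\Psi(\beta)=\partial_1f(\beta)-\partial_2f(\beta)=\frac1n\sum_i(x_{i1}-x_{i2})\big(e^{x_i^T\beta/2}-y_ie^{-x_i^T\beta/2}\big).$$

Let $\delta=\hat\beta-\beta^*$ and suppose that $\|\delta\|_1<1$. Then $\hat\beta_1$ and $\hat\beta_2$ are positive, so the optimality conditions give $\Psi(\hat\beta)=0$, whatever $\lambda$ is. Since $|e^{\pm t/2}-1|\le|t|$ for $|t|\le1$, it follows that $|\Psi(\beta^*)|\le f(\beta^*)\|\delta\|_1$. In every case, then,

$$\|\delta\|_1\ge\min\big\{1,\ |\Psi(\beta^*)|/f(\beta^*)\big\}.$$

Since $\mathbb Ef(\beta^*)=4\cosh^d(b/2)$, we have $f(\beta^*)\le d\cosh^d(b/2)$ with probability tending to one.

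Next, $\sqrt n\,\Psi(\beta^*)=-n^{-1/2}\sum_i(x_{i1}-x_{i2})\epsilon_i$. Between $n/4$ and $n/2$ rows have $v_1\ne v_2$ and $\sum_{j\ge3}v_j\ge0$. On these rows $\mu_i\ge1$, so $\mathbb E\epsilon_i^4=3+1/\mu_i\le4$. Their contribution to $\sqrt n\,\Psi(\beta^*)$ has variance in $[1,2]$. By the Berry–Esseen theorem, it lies in any fixed interval of length $2/d$ with probability $O(1/d)$. Conditioning on the other rows shows that $|\Psi(\beta^*)|\ge1/(d\sqrt n)$ with probability tending to one.

Thus $\|\delta\|_1\ge d^{-2}n^{-1/2}\cosh^{-d}(b/2)$. This is the stated bound, because $\cosh b/\cosh^2(b/2)=1+\tanh^2(b/2)$. □

**Proof of Proposition 4.2.** Let $W$ be a subspace of $\mathbb F_2^d$ of size $s+1$. Put $T=W\setminus\{0\}$ and $t=(s\log n)^{-1/2}$. Draw the coefficients on $T$ independently, equal to $t$ with probability $3/4$ and to $-3t$ otherwise.

By Hoeffding's inequality, $\|X\beta^*\|_\infty\le4$ with probability at least $1-2/n$. With probability tending to one, at least $0.7s$ coefficients equal $t$. Fix a vector $\beta^*$ with both properties. Since $X^TX=nI$, we have $\kappa^2\ge e^{-2}$ and $\tau\ge e^{-2}$. Also $\Gamma=o(n)$, so Theorem 3.6(ii) gives the upper bounds.

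Now let $\nu_v=e^{x_v^T\bar\beta}$. The optimality conditions are $n^{-1}\sum_vx_{va}(y_v-\nu_v)=\bar\lambda\sigma_a$, where $|\sigma_a|\le1$, and $\sigma_a=1$ if $\bar\beta_a>0$. Since $\sum_{a\in T}x_{va}=(s+1)\mathbf 1\{v\in W^\perp\}-1$, summing over $T$ gives

$$\bar\lambda\sum_{a\in T}\sigma_a\le\frac{s+1}n\sum_{v\in W^\perp}y_v+\frac1n\sum_v\nu_v.\tag{A.5}$$

Compare the objective at $\bar\beta$ with its value $1$ at zero, and use $y\eta\le e^\eta/2+y^2$ for $y\ge0$. This shows that $n^{-1}\sum_v\nu_v\le2+2n^{-1}\sum_vy_v^2$. Because $|W^\perp|=n/(s+1)$ and the intensities are bounded, the right side of (A.5) is $O_{\mathbb P}(1)$, uniformly in $\bar\lambda$.

Since $s\gg\sqrt n$, with probability tending to one we have $\sum_{a\in T}\sigma_a\le0.2s$ for all $\bar\lambda\ge n^{-1/2}$. Then at most $0.6s$ entries of $\bar\beta_T$ are positive. So at least $0.1s$ coordinates have $\beta_a^*=t$ and $\bar\beta_a\le0$, and $\|\bar\beta-\beta^*\|_1\ge0.1\,st$. □
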